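# Gradient norm sequences of the OFR conjugate gradient method under Wolfe line search: an exact characterization in dimension six and higher

Claude

*Autonomous unpublished manuscript*

**Abstract:** The OFR conjugate gradient method of Yousif, Saleh and Almaymuni satisfies $\liminf\|g_k\|=0$ under Wolfe line search when the objective function has a bounded level set and a Lipschitz gradient. We determine how far this conclusion can be strengthened under the same assumptions. In every dimension $n\ge6$, a positive sequence $(\gamma_k)$ is the sequence of gradient norms of some run if and only if it is bounded and $\sum\min(\gamma_{k-1},\gamma_k)\max(\gamma_k,\gamma_{k+1})<\infty$. This criterion is strictly stronger than the one obtained from Zoutendijk's condition, and it does not depend on the parameters of the method or of the line search. Every positive square-summable sequence already occurs in dimension three, but not every such sequence occurs in dimension two.

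**Keywords:** conjugate gradient methods; Wolfe line search; global convergence; prescribed convergence curves; Whitney extension

**Mathematics Subject Classification:** 65K05, 90C26, 90C30

## 1. Introduction

Nonlinear conjugate gradient (CG) methods are a standard choice for large smooth problems, because they store only a few vectors. Their convergence theorems restrict the behavior of the gradient, but rarely say whether stronger restrictions follow from the same assumptions.

Consider the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where $f$ is continuously differentiable with gradient $g$. Writing $g_k=g(x_k)$, a CG method computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{1.2}$$

For $0<\delta<\sigma<1$, the Wolfe line search [1] selects $\alpha_k>0$ with

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\tag{1.3}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k.\tag{1.4}$$

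The strong Wolfe line search replaces (1.4) by $|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|$.

For the Fletcher–Reeves [2], Dai–Yuan [3] and nonnegative Polak–Ribière–Polyak coefficients, the standard theorems [3–5] derive $\liminf\|g_k\|=0$ from Zoutendijk's condition [6]. Yousif, Saleh and Almaymuni [7] introduced the coefficient

$$\beta_k^{OFR}=\frac{\|g_k\|^2}{\mu|g_k^Td_{k-1}|+\|g_{k-1}\|\|d_{k-1}\|},\qquad\mu>1.\tag{1.5}$$

They proved sufficient descent under every line search, and $\liminf\|g_k\|=0$ under Wolfe line search. They left the selection of $\mu$ open. (We read their condition (1.6), which is printed with an absolute value on the left, as the usual condition (1.4).) With $\gamma_k=\|g_k\|$, their form (3.3) of Zoutendijk's condition and their inequality (3.8) in fact imply

$$\sum_{k\ge1}\min(\gamma_{k-1},\gamma_k)^2<\infty.\tag{1.6}$$

In numerical linear algebra, the limits of a convergence theory are found by describing all possible convergence curves. This was done for linear CG by Hestenes and Stiefel [8] and Meurant [9], and for GMRES by Greenbaum, Pták and Strakoš [10].

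For nonlinear line search methods, the closest results we know are individual examples. Cartis, Gould and Toint [11] and Gratton, Sim and Toint [12] constructed slow runs of steepest descent, and [12] also sharpened the $O(\varepsilon^{-2})$ iteration bound to $o(\varepsilon^{-2})$ for a fixed function. These runs follow particular monotone sequences, and their iterates tend to infinity. Nonconvergent runs of CG and quasi-Newton methods were constructed by Powell [13], Mascarenhas [14] and Diao [15], among others. Diao's steps are first local minimizers and satisfy arbitrarily prescribed Wolfe constants, but his level sets are unbounded.

In this paper, we study the OFR method under Wolfe line search, for objective functions with a bounded level set and a Lipschitz gradient. We prove three results.

(1) In every dimension, the gradient norms are bounded and

$$\sum_{k\ge1}\min(\gamma_{k-1},\gamma_k)\,\max(\gamma_k,\gamma_{k+1})<\infty.\tag{1.7}$$

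(2) Every bounded positive sequence satisfying (1.7) is generated exactly on some function of six variables.

(3) Every positive square-summable sequence is generated on some function of three variables, and this is false for two variables.

Thus, for $n\ge6$, every valid statement about the gradient norms of nonterminating runs follows from boundedness and (1.7). We know of no earlier characterization of this kind for a nonlinear CG method under Wolfe line search.

The main work is in (2), and it borrows two ideas. As in [14], we prescribe the iterates first and obtain $f$ from Whitney's extension theorem. As in Whitney's example [16], the function decreases along a fractal curve, which we take from Assouad [17]. The additional difficulty is that (1.7) permits isolated large gradients at all scales. Each of them forces two long steps, while (1.5) dictates the turning angles and the iterates must stay bounded.

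Section 2 fixes the setting. Section 3 proves (1.7) and the restriction in the plane. Section 4 contains the construction and its consequences, and Section 5 concludes.

## 2. The method and its histories

We allow $\mu$ to vary with $k$, so that adaptive selection rules are covered.

**Algorithm 2.1: OFR under Wolfe line search.**

1. Choose $x_0\in\mathbb R^n$, and set $d_0=-g_0$ and $k=0$.
2. If $g_k=0$, stop.
3. Choose $\alpha_k>0$ satisfying (1.3) and (1.4), and set $x_{k+1}=x_k+\alpha_kd_k$.
4. Choose any $\mu_{k+1}\ge1$, and compute $d_{k+1}$ from (1.2) and (1.5) with $\mu=\mu_{k+1}$.
5. Increase $k$ by one and go to Step 2.

**Assumption 2.1.** The set $\mathcal L=\{x:f(x)\le f(x_0)\}$ is bounded, and $g$ is Lipschitz continuous with constant $L$ in an open neighborhood of $\mathcal L$.

A *history in dimension $n$* is the sequence $\gamma_k=\|g_k\|$ of a nonterminating run of Algorithm 2.1 on a function of $n$ variables satisfying Assumption 2.1.

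For any positive sequence $(\gamma_k)_{k\ge0}$, we put $\gamma_{-1}=+\infty$ and

$$m_k=\min(\gamma_{k-1},\gamma_k),\qquad a_k=m_k\max(\gamma_k,\gamma_{k+1}),\qquad\varphi_k=\arctan\frac{\gamma_{k-1}}{\gamma_k}.$$

In particular $\varphi_0=\pi/2$, and (1.7) says that $\sum a_k<\infty$. When $g_k^Td_{k-1}=0$, formula (1.5) turns the search direction through exactly the angle $\varphi_k$. Section 4 is built on this property.

## 3. The convergence analysis

We first bound the slope $h_k=-g_k^Td_k/\|d_k\|$, uniformly in $\mu_k$.

**Lemma 3.1.** Every nonterminating run of Algorithm 2.1 satisfies $h_k\ge m_k/3$.

*Proof.* We have $h_0=m_0$. For $k\ge1$, put

$$u=\frac{d_{k-1}}{\|d_{k-1}\|},\quad\tau=g_k^Tu,\quad Q=(\mu_k-1)|\tau|+\gamma_{k-1},\quad b=\frac{\gamma_k^2}{Q+|\tau|}.$$

Then $d_k=-g_k+bu$, so $-g_k^Td_k=\gamma_k^2-b\tau\ge bQ>0$. Since $|\tau|\le\gamma_k$, we also have $\|d_k\|\le\gamma_k+b\le b(Q+2\gamma_k)/\gamma_k$. Hence $h_k\ge(1/\gamma_k+2/Q)^{-1}\ge m_k/3$. ❐

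The next proof is Zoutendijk's argument, with one more lower bound on the step length.

**Theorem 3.2.** Under Assumption 2.1, the gradient norms of a nonterminating run of Algorithm 2.1 are bounded, and

$$\sum_{k\ge0}a_k\le\frac{12L\Delta}{\delta(1-\sigma)},\qquad\Delta=f(x_0)-\min f.$$

*Proof.* The iterates lie in the compact set $\mathcal L$, so the gradients are bounded. By (1.3) and the Lipschitz condition,

$$f(x_k)-f(x_{k+1})\ge\delta h_k\|x_{k+1}-x_k\|\ge\frac\delta Lh_k\|g_{k+1}-g_k\|.$$

The last norm is at least $(1-\sigma)h_k$ by (1.4), and it is also at least $|\gamma_{k+1}-\gamma_k|$. Lemma 3.1 gives

$$f(x_k)-f(x_{k+1})\ge\max\Big\{\frac{\delta(1-\sigma)}{9L}m_k^2,\ \frac{\delta}{3L}m_k|\gamma_{k+1}-\gamma_k|\Big\}.\tag{3.1}$$

Now $a_k=m_km_{k+1}+m_k|\gamma_{k+1}-\gamma_k|$, and $\sum m_km_{k+1}\le\sum m_k^2$. Summing (3.1) proves the bound. ❐

In the plane there is a further restriction. It comes from Bates's form of Sard's theorem [18]: *the critical values of a function on $\mathbb R^2$ with Lipschitz gradient form a null set.* We apply it to near-critical values, in the spirit of Yomdin [19].

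**Theorem 3.3.** There is a universal function $\omega$, with $\omega(\varepsilon)\to0$ as $\varepsilon\to0$, such that each history in dimension two satisfies, for some constant $C_f$ and all $\varepsilon\in(0,1]$,

$$\gamma_0,\dots,\gamma_T\ge\varepsilon\quad\Longrightarrow\quad T\le C_f\,\omega(\varepsilon)\,\varepsilon^{-2}.\tag{3.2}$$

Consequently, there is a positive, nonincreasing, square-summable sequence $(\bar\gamma_k)$ such that no history in dimension two satisfies $\gamma_k\ge\bar\gamma_k$ for all $k$.

*Proof.* For $F:\mathbb R^2\to\mathbb R$ with 1-Lipschitz gradient, let

$$Z(F,r)=\{F(x):\|x\|\le1,\ \|\nabla F(x)\|\le r\}.$$

Let $\omega_0(r)$ be the supremum over $F$ of the measure of $Z(F,r)$. It is finite, and we claim that it tends to zero with $r$.

Otherwise, there are $r_i\to0$ and $F_i$ with $F_i(0)=0$ for which the measures of $Z(F_i,r_i)$ stay bounded away from zero. Since $\|\nabla F_i(0)\|\le1+r_i$, a subsequence converges locally uniformly, together with its gradients, to some $F$ with 1-Lipschitz gradient. By compactness of the disc, every open set containing $Z(F,0)$ eventually contains $Z(F_i,r_i)$ along this subsequence. But $Z(F,0)$ is null by Bates's theorem, a contradiction.

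Put $\omega(\varepsilon)=\omega_0(\sqrt\varepsilon)+\varepsilon$, and consider a planar run. Multiplying $f$ by a smooth cutoff gives a function $\tilde f$ that equals $f$ near $\mathcal L$ and has a globally Lipschitz gradient, with constant $\tilde L$. Suppose $\gamma_0,\dots,\gamma_T\ge\varepsilon$. By (3.1), there is $\kappa\in(0,1/(2\tilde L)]$, independent of $\varepsilon$, such that the intervals

$$\big(f(x_k)-\kappa\varepsilon^2,\ f(x_k)\big),\qquad0\le k\le T,$$

are disjoint.

Call $k\le T$ *small* if $\gamma_k\le\sqrt\varepsilon$. For such $k$, consider the segment from $x_k$ to $x_k-g_k/\tilde L$. On it, $\|\nabla\tilde f\|\le2\sqrt\varepsilon$, and $\tilde f$ takes every value in the $k$th interval. All these segments lie in a disc about the origin whose radius $R\ge2/\tilde L$ is independent of $\varepsilon$. Taking $F(x)=\tilde f(Rx)/(\tilde LR^2)$ shows that there are at most $\tilde LR^2\omega_0(\sqrt\varepsilon)/(\kappa\varepsilon^2)$ small indices.

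If $1\le k\le T$ and neither $k-1$ nor $k$ is small, then $m_k^2>\varepsilon$. There are at most $\varepsilon^{-1}\sum m_k^2$ such indices. This proves (3.2).

Finally, choose decreasing $\varepsilon_i\le2^{-i}$ with $\omega(\varepsilon_i)\le4^{-i}$. Form $(\bar\gamma_k)$ by repeating each $\varepsilon_i$ exactly $1+\lceil2^{-i}\varepsilon_i^{-2}\rceil$ times. This sequence is square summable. A planar history above it would give $2^{-i}\le C_f4^{-i}$ for all $i$, which is impossible. ❐

## 4. Construction of the examples

In this section, we prove the converse of Theorem 3.2.

**Theorem 4.1.** Let $(\gamma_k)$ be a bounded positive sequence satisfying (1.7). There are a function $f:\mathbb R^6\to\mathbb R$, with globally Lipschitz gradient and all level sets bounded, and a run of (1.2) and (1.5) on $f$, such that for all $k$:

(i) $\|g_k\|=\gamma_k$;

(ii) $g_{k+1}^Td_k=0$ and $f(x_{k+1})=f(x_k)+\alpha_kg_k^Td_k$;

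(iii) $\alpha_k$ is the first local minimizer of $\alpha\mapsto f(x_k+\alpha d_k)$ on $\alpha>0$.

The run is the same for every choice of the $\mu_k$, and it satisfies the strong Wolfe conditions for all $0<\delta<\sigma<1$. If $\sum\gamma_k^2<\infty$, then $\mathbb R^6$ can be replaced by $\mathbb R^3$.

We use two published results.

**Lemma 4.2** (Whitney [20], Glaeser [21]). Let $E\subset\mathbb R^n$, $F:E\to\mathbb R$ and $G:E\to\mathbb R^n$. Suppose that, for some $C$ and all $x,y\in E$,

$$\|G(y)-G(x)\|\le C\|y-x\|,\qquad|F(y)-F(x)-G(x)^T(y-x)|\le C\|y-x\|^2.\tag{4.1}$$

Then some function on $\mathbb R^n$ with Lipschitz gradient has value $F$ and gradient $G$ on $E$.

**Lemma 4.3** (Assouad [17]). There are $c_0\in(0,1]$ and $\Gamma:[0,1]\to\mathbb R^3$ such that, for all $\tau,\tau'$,

$$c_0|\tau-\tau'|^{1/2}\le\|\Gamma(\tau)-\Gamma(\tau')\|\le|\tau-\tau'|^{1/2}.$$

By rescaling, Lemma 4.3 holds on every bounded interval with the same $c_0$. We fix an integer $N\ge(80/c_0)^2$.

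Multiplying $f$ by a positive constant does not change the iterates, so we assume $\gamma_k\le1/6$. The construction uses a small number $\lambda\in(0,1/10)$. The letters $c,C$ denote positive absolute constants, independent of $\lambda$, which may change from line to line. We impose finitely many absolute upper bounds on $\lambda$ as we proceed.

The plan is to build a bounded polygon with turning angles $\varphi_k$, prescribe values and gradients along it, and apply Lemma 4.2. Three coordinates keep different parts of the polygon apart, two provide room for the long steps, and the last one carries the large gradients.

### 4.1. A bounded skeleton

Let $e_1,\dots,e_6$ be the coordinate vectors, and let $[j]\in\{1,2,3\}$ be congruent to $j$ modulo 3.

**Lemma 4.4.** Let $(\eta_j)_{j\ge-3}$ be positive and square summable, with $\eta_i\le2^{|i-j|/N}\eta_j$ for all $i,j$. There is a bounded sequence $(Y_j)_{j\ge0}$ in $\mathbb R^3$ such that each segment $I_j=[Y_j,Y_{j+1}]$ is parallel to $e_{[j]}$ and has length between $c\eta_j$ and $C\eta_j$, and

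$$\operatorname{dist}(I_i,I_j)^2\ge c\sum_{l=i}^j\eta_l^2\qquad(j\ge i+2).\tag{4.2}$$

*Proof.* Put $\tau_j=\sum_{l\ge j}\eta_l^2$, and take $\Gamma$ on $[0,\tau_{-3}]$. For $j=-3,-2,\dots$, choose a number $y_j$ within $\eta_j$ of $e_{[j]}^T\Gamma(\tau_j)$ and at distance at least $\eta_j/(3N)$ from each of the last $2N$ choices. This is possible because the excluded set has length at most $4\eta_j/3$. Let

$$Y_j=\sum_{l=j-3}^{j-1}y_le_{[l]},\qquad\text{so that}\qquad Y_{j+1}-Y_j=(y_j-y_{j-3})e_{[j]}.$$

For $j-3\le l\le j$, we have $|y_l-e_{[l]}^T\Gamma(\tau_j)|\le(2+\sqrt{12})\eta_j$. Hence every point of $I_j$ is within $10\eta_j$ of $\Gamma(\tau_j)$. Boundedness and the length bounds follow.

If $j>i+N$, then $\tau_i-\tau_j\ge(N/4)\max(\eta_i,\eta_j)^2$. Therefore

$$\operatorname{dist}(I_i,I_j)\ge\Big(c_0-\frac{40}{\sqrt N}\Big)\sqrt{\tau_i-\tau_j}\ge\frac{c_0}2\sqrt{\tau_i-\tau_j},$$

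which gives (4.2).

If $i+2\le j\le i+N$, choose $j'\in\{j-1,j-2\}$ with $[j']\ne[i]$. Coordinate $[j']$ equals $y_{j'}$ on $I_j$. On $I_i$, it equals $y_{i'}$ for some $i'\in\{i-1,i-2\}$. Since $0<j'-i'\le2N$, the distance is at least $\eta_{j'}/(3N)$. This gives (4.2), because $\eta_l\le2\eta_{j'}$ for $i\le l\le j$. ❐

### 4.2. Spikes and blocks

If $\sum\gamma_k^2=\infty$, we call $k\ge1$ a *spike* when

$$a_k+a_{k+1}+a_{k+2}\le\lambda^2\gamma_k^2.\tag{4.3}$$

If $\sum\gamma_k^2<\infty$, we declare that there are no spikes. In both cases, $\gamma_k^2$ is summable over the indices that are not spikes.

Since $a_k\ge m_k\gamma_k$ and $a_{k+1}\ge m_{k+1}^2$, a spike satisfies

$$\gamma_{k-1}\le\lambda^2\gamma_k,\qquad\gamma_{k+1}\le\lambda\gamma_k,\qquad\gamma_{k-1}\gamma_k\le a_k.\tag{4.4}$$

In particular, no two spikes are adjacent.

We group the other indices into *blocks*. Scan each maximal interval of non-spikes from the left, and close a block as soon as its angles $\varphi_k$ sum to at least $\pi/2$. If a finite interval has indices left over, append them to its last block. If no block was closed, make the whole interval one block, and call it *short*.

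Because $(\gamma_k)$ is bounded, $\varphi_k\ge\arctan\frac12$ infinitely often, so all blocks are finite. List them in order as $J_j=\{p_j,\dots,q_j\}$, $j\ge0$. Since $\varphi_0=\pi/2$, every short block lies between two spikes. Define

$$M_j=\sum_{k\in J_j}\gamma_k,\qquad\Phi_j=\min\Big(\frac\pi2,\sum_{k\in J_j}\varphi_k\Big),\qquad S_j=\begin{cases}\gamma_{q_j+1},&\text{if }q_j+1\text{ is a spike},\\0,&\text{otherwise}.\end{cases}$$

The angles of a block sum to less than $3\pi/2$, so at most ten of its indices satisfy $\gamma_k\le2\gamma_{k-1}$. The block therefore splits into at most eleven stretches along which $\gamma_k$ at least doubles. Hence $M_j\le22\max_{J_j}\gamma_k$, and $\sum M_j^2<\infty$. By (4.4), also $\sum\gamma_{q_j}S_j<\infty$. It follows that the numbers

$$\eta_j=\lambda^{-1}\sup_{i\ge0}2^{-|i-j|/N}\Big(M_i+\sqrt{\gamma_{q_i}S_i}\Big)$$

satisfy the hypotheses of Lemma 4.4, and

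$$M_j\le\lambda\eta_j,\qquad\gamma_{q_j}S_j\le\lambda^2\eta_j^2.\tag{4.5}$$

We fix the corresponding $Y_j$ and $I_j$.

The next lemma shows that even a short block turns through almost a right angle.

**Lemma 4.5.** We have $0\le\cos\Phi_j\le\lambda$ and, for $j\ge1$,

$$(S_{j-1}+\eta_j)(S_j+\eta_j)\cos\Phi_j\le4\lambda\eta_j^2.\tag{4.6}$$

*Proof.* We may assume that $J_j$ is short. Let $k=p_j-1$ be the preceding spike, and put $r=\gamma_{k+1}/\gamma_k\le\lambda$. Then $\cos\Phi_j\le\cot\varphi_{k+1}=r$.

For $k+2\le i\le q_j$, we have $\varphi_i<\pi/2-\varphi_{k+1}$, that is, $\gamma_i>\gamma_{i-1}/r$. If $q_j\ge k+3$, this gives $a_{k+2}\ge\gamma_{k+1}\gamma_{k+3}>\gamma_k^2$, contrary to (4.3). So the next spike is $k+2$ or $k+3$. In either case, $m_{k+2}=\gamma_{k+1}\le\gamma_{q_j}$, and therefore

$$\gamma_{k+1}S_j\le a_{k+2}\le\lambda^2\gamma_k^2,\qquad\gamma_{k+1}S_j\le\lambda^2\eta_j^2.$$

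The geometric mean of these bounds gives $rS_j\le\lambda^2\eta_j$. As $S_{j-1}=\gamma_k$, the left side of (4.6) is at most

$$\gamma_{k+1}S_j+\gamma_{k+1}\eta_j+rS_j\eta_j+r\eta_j^2\le4\lambda\eta_j^2.\qquad❐$$

**Lemma 4.6.** Let $U,V$ be unit vectors at angle $\Phi_j$ in a three-dimensional Euclidean space. That space contains unit vectors

$$u_{p_j-1}=U,\quad u_{p_j},\ \dots,\quad u_{q_j}=V$$

with $\angle(u_{k-1},u_k)=\varphi_k$, all lying in one closed orthant of some orthonormal basis.

*Proof.* Up to an isometry, it suffices to treat one pair at angle $\Phi_j$. Start at the north pole, and move down the meridian of longitude zero by the successive angles. This settles the case of a short block.

Otherwise, let $k$ be the index at which the sum first reaches $\pi/2$. Before this move, the colatitude $\Sigma$ satisfies $\pi/2-\Sigma\le\varphi_k\le\pi/2$. By continuity, a point of the equator with longitude $\Lambda\in[0,\pi/2]$ is at angle $\varphi_k$ from the current point. Move there.

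The remaining angles sum to less than $\pi/2$. Use them to move along the equator with decreasing longitude. All points obtained lie in the closed northern hemisphere, with longitudes in $[\Lambda-\pi/2,\Lambda]$. ❐

### 4.3. The iterates

Write $x=(s,t,z)\in\mathbb R^3\times\mathbb R^2\times\mathbb R$, and regard each factor as a subspace of $\mathbb R^6$. Let $K\subset[0,1]$ be the middle-thirds Cantor set. The function

$$\rho(x)=\operatorname{dist}(t,K\times K)$$

is 1-Lipschitz. The prescribed gradient will be close to $\rho(x)e_6$.

**Moves in the $t$-plane.** Starting from $t_0=0$, we define $t_{j+1}=t_j+T_j\in K\times K$. If $S_j=0$, put $T_j=0$.

If $S_j>0$, choose $i\ge1$ with $3^{-i}/6<S_j\le3^{-i}/2$. Switch the $i$th ternary digit between 0 and 2, in the first coordinate of $t_j$ if $j$ is even and in the second if $j$ is odd. This move has length $2\cdot3^{-i}$ and crosses a gap of $K$ of length $3^{-i}\ge2S_j$. Thus, for all $j$,

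$$4S_j\le\|T_j\|\le12S_j,\qquad T_j^TT_{j+1}=0.$$

When $S_j>0$, there is also $\theta_j\in[\frac1{12},\frac{11}{12}]$ with

$$\operatorname{dist}(t_j+\theta_jT_j,K\times K)=S_j.\tag{4.7}$$

**Legs.** We shall construct points $P_j=(s_j,t_j,0)$, with $s_0=Y_0$, and small offsets $o_j\in\mathbb R^3$. *Leg $j$* runs from $P_j'=P_j+o_j$ to $P_{j+1}=P_j'+D_j$, where

$$D_j=A_je_{[j]}+B_je_{[j-1]}+T_j,\qquad A_j=e_{[j]}^T(Y_{j+1}-s_j).$$

The number $B_j$ will be used to adjust an angle.

If $S_j=0$, the leg is one segment, and we put $\psi_j^\pm=0$. Otherwise, it consists of two segments that meet above $P_j'+\theta_jD_j$ in the direction $e_6$. The height is chosen so that the turning angle is $\varphi_{q_j+1}$. The angles of ascent and descent, $\psi_j^+$ and $\psi_j^-$, sum to $\varphi_{q_j+1}$. By similarity, they do not depend on $D_j$.

The first and last directions of the leg are

$$V_j=\cos\psi_j^+\frac{D_j}{\|D_j\|}+\sin\psi_j^+e_6,\qquad U_{j+1}=\cos\psi_j^-\frac{D_j}{\|D_j\|}-\sin\psi_j^-e_6.$$

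When $S_j>0$, (4.4) gives $\psi_j^++\psi_j^-\le\gamma_{q_j}/S_j\le\lambda^2$. Hence, by (4.5), in all cases

$$\psi_j^\pm(S_j+\eta_j)^2\le4\lambda^2\eta_j^2.\tag{4.8}$$

**The induction.** We choose $B_j$ and then $o_j$, maintaining

$$|B_j|\le\sqrt\lambda\,\eta_j,\qquad\|o_j\|\le\sqrt\lambda\,\eta_j.\tag{4.9}$$

Suppose this has been done for all indices below $j$. If $\Pi_l$ sets coordinate $[l]$ to zero, then

$$s_{l+1}-Y_{l+1}=\Pi_l(s_l-Y_l)+o_l+B_le_{[l-1]}.$$

Three consecutive projections have product zero, so the errors do not accumulate:

$$\|s_j-Y_j\|\le12\sqrt\lambda\,\eta_j.\tag{4.10}$$

For small $\lambda$, and every $B_j$ allowed by (4.9), we obtain

$$c\eta_j\le|A_j|\le C\eta_j,\qquad c(S_j+\eta_j)\le\|D_j\|\le C(S_j+\eta_j).\tag{4.11}$$

We require $\angle(U_j,V_j)=\Phi_j$. For $j=0$, take $B_0=0$ and $U_0=e_{[-1]}$. For $j\ge1$, we have $D_{j-1}^TD_j=A_{j-1}B_j$, so the requirement is

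$$A_{j-1}B_j\cos\psi_{j-1}^-\cos\psi_j^+=\big(\cos\Phi_j+\sin\psi_{j-1}^-\sin\psi_j^+\big)\|D_{j-1}\|\|D_j\|.$$

The right side is continuous in $B_j$, and it lies in $[0,C\lambda\eta_j^2]$ by (4.6), (4.8) and (4.11). At $B_j=\pm\sqrt\lambda\,\eta_j$, the left side takes values of opposite signs and of modulus at least $c\sqrt\lambda\,\eta_j^2$. For small $\lambda$, the intermediate value theorem supplies $B_j$.

Next, choose a unit vector $w_j\in\mathbb R^3$ orthogonal to $U_j$ and $V_j$. Apply Lemma 4.6 in the span of $U_j,V_j,w_j$. For $p_j\le k<q_j$, put $\ell_k=\gamma_k+\gamma_{k+1}$, and decompose

$$\sum_{k=p_j}^{q_j-1}\ell_ku_k=\xi_jU_j+\xi_j'V_j+o_j,\qquad o_j\parallel w_j.$$

This defines $o_j$. The lengths $\ell_k$ sum to at most $2M_j\le2\lambda\eta_j$, and $\sin\Phi_j\ge\frac12$. Therefore $\|o_j\|\le2\lambda\eta_j$ and $|\xi_j|,|\xi_j'|\le4\lambda\eta_j$. This verifies (4.9) and completes the induction.

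**Joints.** Define *joint $j$* to be the path with vertices

$$x_{p_j}=P_j-\xi_jU_j,\qquad x_{k+1}=x_k+\ell_ku_k\quad(p_j\le k<q_j).$$

It ends at $x_{q_j}=P_j'+\xi_j'V_j$. So we can shorten or extend leg $j$ along its end directions until it runs from $x_{q_j}$ to $x_{p_{j+1}}$. The changes have size at most $C\lambda\eta_j$. For small $\lambda$, each segment of the leg keeps its direction and has length between $c(S_j+\eta_j)$ and $C(S_j+\eta_j)$. If $S_j>0$, the apex of the leg is $x_{q_j+1}$.

We now have a bounded polygon with steps $x_{k+1}=x_k+\ell_ku_k$, where

$$\|u_k\|=1,\qquad\angle(u_{k-1},u_k)=\varphi_k,\qquad\ell_k\ge c(\gamma_k+\gamma_{k+1}).\tag{4.12}$$

Define unit vectors $\nu_k\perp u_{k-1}$, and the intended gradients and slopes, by

$$u_k=\cos\varphi_k\,u_{k-1}+\sin\varphi_k\,\nu_k,\qquad g_k=-\gamma_k\nu_k,\qquad h_k=\gamma_k\sin\varphi_k.\tag{4.13}$$

Then $g_k^Tu_k=-h_k$, $g_{k+1}^Tu_k=0$ and $0<h_k\le m_k$. We call the union of joint $j$ and leg $j$ *piece $j$*.

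**Lemma 4.7.** For small $\lambda$, the polygon has the following properties.

(a) On piece $j$, we have $h_k\le\eta_j$ for each step, and $\sum h_k\ell_k\le C\eta_j^2$.

(b) If $x=(s,t,z)$ lies on step $k$ of piece $j$, then

$$|z|\le C\eta_j,\qquad\rho(x)|z|\le C\eta_j^2,\qquad\rho(x)|e_6^Tu_k|\le C\eta_j.$$

(c) Every vertex $x_k$ of piece $j$ satisfies $\|g_k-\rho(x_k)e_6\|\le C\eta_j$.

(d) Let $x$ in piece $i$ precede $y$ in piece $j$. Either the arc between them has length at most $2\|x-y\|$, or $\sum_{l=i}^j\eta_l^2\le C\|x-y\|^2$.

*Proof.* (a) On the joint, $m_k\le M_j$ and the total length is at most $2M_j$. On the leg, $m_k\le\gamma_{q_j}$ and the total length is at most $C(S_j+\eta_j)$. Now use (4.5).

(b) The joint lies within $C\lambda\eta_j$ of $P_j$, where $\rho=z=0$. This proves the bounds on the joint. Each segment of the leg lies on a line through $P_j'$ or $P_{j+1}$, where again $\rho=z=0$. Thus, on the leg,

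$$\rho(x)\le C(S_j+\eta_j),\qquad|e_6^Tu_k|\le\psi_j^\pm,\qquad|z|\le C\psi_j^\pm(S_j+\eta_j),$$

and (4.8) applies.

(c) If $k$ is not a spike, then $x_k$ lies on joint $j$ or $j+1$, and both $\gamma_k$ and $\rho(x_k)$ are at most $C\eta_j$. At a spike, $\rho(x_k)=S_j$ by (4.7), and

$$g_k=S_j\Big(\cos\psi_j^+e_6-\sin\psi_j^+\frac{D_j}{\|D_j\|}\Big).$$

The difference has norm at most $S_j\psi_j^+\le\gamma_{q_j}\le\eta_j$.

(d) Suppose first that $i=j$, or that $j=i+1$ and $x$ lies on leg $i$. Every direction between $x$ and $y$ is then within $\lambda^2$ of a unit vector in the orthant given by Lemma 4.6 for block $j$. Its inner product with the unit diagonal of that orthant is at least $1/\sqrt3-\lambda^2>1/2$. This gives the first alternative.

For the other cases, we project onto the $s$-coordinates. By (4.9) and (4.10), piece $l$ projects to within $C\sqrt\lambda\,\eta_l$ of $I_l$, and joint $l$ projects to within the same distance of $Y_l$. If $j=i+1$ and $x$ lies on joint $i$, use $\operatorname{dist}(Y_i,I_{i+1})=\|Y_{i+1}-Y_i\|\ge c\eta_i$. If $j\ge i+2$, use (4.2). For small $\lambda$, both cases give the second alternative. ❐

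By (d), the polygon does not intersect itself. From now on, $\lambda$ is fixed.

### 4.4. The objective function

*Proof of Theorem 4.1.* **Data on the polygon.** Put $v_k=g_k-\rho(x_k)e_6$. At $x=x_k+\tau\ell_ku_k$, $0\le\tau\le1$, define

$$\tilde G(x)=\rho(x)e_6+(1-\tau)v_k+\tau v_{k+1},$$

$$G(x)=\tilde G(x)-\big(u_k^T\tilde G(x)\big)u_k-h_k(1-\tau)(1+3\tau)u_k.$$

The values of $G$ at the ends of the step are $g_k$ and $g_{k+1}$, so $G$ is well defined. By (4.12), both $\|v_{k+1}-v_k\|$ and $h_k$ are at most $C\ell_k$. Hence $G$ is $C$-Lipschitz with respect to arc length. Parts (a)–(c) of Lemma 4.7 give

$$\|G(x)-\rho(x)e_6\|\le C\eta_j\qquad\text{on piece }j.\tag{4.14}$$

Let $F(x)$ be the line integral of $G$ along the polygon from $x_0$ to $x$. Then $F$ decreases strictly along the polygon. Since $\int_0^1(1-\tau)(1+3\tau)\,d\tau=1$,

$$F(x_k)-F(x_{k+1})=h_k\ell_k.\tag{4.15}$$

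**Extension.** We check (4.1) for two points $x=(s,t,z)$ and $y=(s',t',z')$ of the polygon. Put $r=\|x-y\|$. In the first alternative of Lemma 4.7(d), both inequalities follow from the Lipschitz bound along the arc, the second by integrating $G-G(x)$.

In the second alternative, the numbers $\eta_i,\eta_j$ of the two pieces are at most $Cr$. Part (a) gives $|F(x)-F(y)|\le Cr^2$, and (4.14) gives $\|G(x)-G(y)\|\le Cr$. Since $\rho(x)\le\rho(y)+r$, (4.14) and part (b) also give

$$|G(x)^T(y-x)|\le Cr^2+\rho(x)|z|+\rho(y)|z'|+r|z'|\le Cr^2.$$

These estimates hold for either order of $x$ and $y$. Lemma 4.2 yields an extension $f_1$ whose gradient has a Lipschitz constant $L_1>0$.

**Local minimizers and level sets.** Let $\chi\ge0$ be a smooth function that equals 1 on $[0,\frac12]$ and vanishes on $[1,\infty)$. For $k\ge1$, put

$$b_k(x)=L_1\,\chi\big(\|x-x_k\|/r_k\big)\,\max\{0,u_{k-1}^T(x-x_k)\}^2.$$

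Because $f_1$ is continuous and strictly decreasing along the polygon, we can choose radii $r_k\to0$ so that the closed balls $\bar B(x_k,r_k)$ are disjoint, and the $k$th ball meets only steps $k-1$ and $k$ and contains no other vertex. The gradient of $b_k$ is $CL_1$-Lipschitz and has norm at most $CL_1r_k$. Hence $\sum b_k$ has a Lipschitz gradient.

The function $b_k$ vanishes on step $k-1$, and its gradient vanishes at $x_k$. On the first half of step $k$, the slope of $f_1$ is at most $-h_k$. After reducing $r_k$ if necessary, $f_1+b_k$ still decreases strictly on that step.

Let $\mathcal B$ be a closed ball containing the polygon, and set

$$f(x)=f_1(x)+\sum_{k\ge1}b_k(x)+L_1\operatorname{dist}(x,\mathcal B)^2.$$

This function has a Lipschitz gradient. Its level sets are bounded, because $f_1(x)\ge f_1(0)+\nabla f_1(0)^Tx-\frac{L_1}2\|x\|^2$. It has value $F(x_k)$ and gradient $g_k$ at $x_k$, and it decreases strictly along each step. For $k\ge1$ and small $\tau>0$,

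$$f(x_k+\tau u_{k-1})\ge f(x_k)+\tfrac12L_1\tau^2.$$

Thus $x_k$ is the first local minimizer on the ray from $x_{k-1}$ in the direction $u_{k-1}$.

**The run.** Put $d_k=(\gamma_k/\sin\varphi_k)u_k$ and $\alpha_k=\ell_k/\|d_k\|$. Then $d_0=-g_0$. For $k\ge1$, we have $g_k^Td_{k-1}=0$, so (4.13) gives

$$d_k=-g_k+\frac{\gamma_k^2}{\gamma_{k-1}}u_{k-1}=-g_k+\beta_k^{OFR}d_{k-1},$$

whatever the value of $\mu_k$. Together with (4.15), this proves (i)–(iii). The strong Wolfe conditions follow from (ii).

If $\sum\gamma_k^2<\infty$, there are no spikes. The polygon and the field $G$ then lie in $\mathbb R^3$, and we carry out the extension there. ❐

### 4.5. Consequences

Adding the squares of new variables to $f$ transfers a run to any higher dimension. Theorems 3.2 and 4.1 therefore give the characterization.

**Theorem 4.8.** Fix $n\ge6$, constants $0<\delta<\sigma<1$, and any rule for selecting $\mu_k\ge1$. A positive sequence is a history in dimension $n$ if and only if it is bounded and satisfies (1.7). The same holds under strong Wolfe line search.

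In particular, for $n\ge6$, no selection strategy for $\mu$ can exclude even one history.

**Corollary 4.9.** The histories of Algorithm 2.1 have the following properties.

(a) Let $n\ge6$ and $v_i,w_i\in(0,1]$. The sequence $v_1,1,w_1,v_2,1,w_2,\dots$ is a history if and only if $\sum v_i<\infty$ and $\sum w_i^2<\infty$.

(b) Let $n\ge6$. On a set of indices containing no two consecutive integers, a history can take any bounded positive values. In every dimension, however, $\min(\gamma_{k-1},\gamma_k)\to0$.

(c) For $n\ge3$, the running minima $\min_{i\le k}\gamma_i$ of histories are exactly the positive, nonincreasing, square-summable sequences. For $n=2$, some of these sequences do not occur.

*Proof.* (a) The terms of (1.7) are $v_i$, $w_i\max(w_i,v_{i+1})$ and $\min(w_i,v_{i+1})$. Their sum is finite exactly under the stated conditions.

(b) Put $\gamma_k=2^{-k}$ outside the given set. Then $m_k\le2^{1-k}$ for $k\ge1$, so (1.7) holds. The last assertion follows from $m_k^2\le a_k$.

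(c) The $k$th running minimum is at most $m_k$, so these minima are square summable. The remaining claims follow from Theorems 4.1 and 3.3. ❐

By (a), the choice $v_i=i^{-2}$, $w_i=i^{-1}$ occurs, whereas $v_i=i^{-1}$, $w_i=i^{-2}$ does not. Both choices satisfy (1.6), so that condition does not describe the method. By (b), the gradient norm can equal 1 at every second iteration, so the lower limit in [7, Theorem 3.3] cannot be replaced by a limit. By (c), square summability is the exact guarantee for the best iterate, already in three variables.

## 5. Conclusions

For objective functions with a bounded level set and a Lipschitz gradient, we characterized the gradient norm sequences of nonterminating OFR runs under Wolfe line search in dimension at least six. Boundedness and (1.7) are necessary and sufficient, regardless of the Wolfe constants and of the selection of $\mu_k\ge1$. All positive square-summable sequences occur in dimension three, but not in dimension two.

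The constructed functions depend on the sequence. We do not claim that they are convex or twice differentiable, or that the steps minimize globally along the search rays. The results also leave room for the choice of $\mu$ to help on a particular problem. We do not know whether Theorem 4.8 holds in dimensions three, four and five.
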